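\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ra}{\rightarrow}
\newcommand{\la}{\leftarrow}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\feeds}{\rightsquigarrow}

\begin{document}

\title[Conditional Path Analysis in Arbitrary Path Diagrams]{Conditional Path Analysis in Arbitrary Path Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a tracing rule for the partial covariance of two variables that holds for every path diagram and every conditioning set. The rule is a finite sum over routes. Each term is the product of the edge parameters of the route, a minus sign per collider, and some partial variances. This removes all the graphical hypotheses of Pe\~na's factorization theorems and answers his two open questions. For acyclic diagrams, we also determine exactly when conditioning just deflates the terms of Wright's rule, and we show how to test this in polynomial time.
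\end{abstract}

\maketitle

\section{Introduction}

A path diagram depicts a linear structural equation model, with a directed edge for each path coefficient and a bidirected edge for each error covariance. If the diagram is acyclic, Wright's rule writes the covariance $\sigma_{XY}$ as a sum over the paths between $X$ and $Y$ that have no colliders. A path contributes the product of its edge parameters, times the variance of its root if it has one \citep{Wright1921,Pearl2009}. \citet{Pena2020} showed that, in some diagrams, the partial covariance $\sigma_{XY\cdot Z}$ is this sum multiplied by a product of partial variance ratios. His main assumptions are that no open path has a collider, that all the open paths share a subpath, and that no open route leaves a non-root node of this subpath through a child and returns through an arrowhead. He asked for a \emph{path-wise} correction, which treats each path separately, and for a \emph{role-wise} correction, which handles a conditioning node that is both a child and a spouse of a node in the path.

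Here we obtain both from a rule that needs no assumption on the diagram (Theorem \ref{the:rule}). Colliders, bidirected edges and directed cycles are all allowed. The terms of the rule are uniquely determined by a locality property, and none of them can be neglected (Theorem \ref{the:sharp}). For acyclic diagrams, we characterize the paths whose correction is a product of deflation factors like Pe\~na's (Theorem \ref{the:path}), and the diagrams in which the whole partial covariance is a sum of such deflated terms (Theorem \ref{the:simpson}). These diagrams strictly include his. In all the others, conditioning can produce a negative covariance even though no term of Wright's rule is negative.

The closest earlier work, besides \citet{Pena2020}, is \citet{Pena2023}. It handles colliders in singly-connected diagrams and leaves them open in other diagrams. \citet{Jones2005} decompose a covariance over the paths of the undirected concentration graph, and \citet{Roverato2020} show that conditioning deflates each of these terms. Their edge weights are entries of the inverse covariance matrix, each of which may mix many parameters of a path diagram. \citet{Sullivant2010} and \citet{Draisma2013} expand the numerator of $\sigma_{XY\cdot Z}$ into monomials indexed by systems of $|Z|+1$ treks. Our rule instead has one term per route, and it factorizes this term into partial variances. \citet{Zhang2018} give a non-parametric version of Wright's rule for marginal covariances. Our proof starts from the classical path expansion of an inverse matrix \citep{Coates1959}, which also underlies \citet{Jones2005} and the marginal covariance formula of \citet{Adhikari2022}. We apply it to an indefinite matrix in which equations and variables are indexed separately. Related ways of splitting nodes appear in \citet{Sullivant2010}, \citet{Richardson2013} and \citet{Mooij2026}.

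Section \ref{sec:cpa} states the rule and works through examples, including Pe\~na's two open cases. Section \ref{sec:simpson} treats sign reversal, and Section \ref{sec:discussion} comments on the scope of the results. All the proofs are in the appendix.

\section{Conditional Path Analysis}\label{sec:cpa}

Let $G$ be a path diagram with node set $V$ and no edge from a node to itself. We identify nodes with variables, and often write unions by juxtaposition. The model is $V=\Lambda V+\epsilon$, where $\Lambda_{CA}$ is the parameter of the edge $A\ra C$. The errors are centered Gaussian with positive definite covariance matrix $\Omega$, and $\Omega_{AC}$ is the parameter of $A\bi C$. Missing edges have parameter zero, and present edges may have parameter zero. We assume that $L=I-\Lambda$ is invertible, which is automatic if $G$ is acyclic. Then $\tau=L^{-1}$ contains the total effects of the errors on the variables, and the covariance matrix is $\Sigma=\tau\Omega\tau^\top$. We write $\Sigma_S$ for a principal submatrix and $\Sigma_{T\cdot S}$ for a partial covariance matrix. Empty products and determinants equal one. We fix two distinct nodes $X$ and $Y$, and a set $Z$ that contains neither.

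A route may repeat nodes, whereas a path may not. We call each occurrence of a node in a route a \emph{visit}. A visit has two marks, namely the ends of the two edges that meet there. At the first and last visits, we take the missing mark to be a tail. A visit is a \emph{collider} if both marks are arrowheads, and a \emph{root} if both are tails. A route is $S$-open if its colliders are in $S$ and its other visits are outside $S$. In an acyclic diagram, $\sigma_{AC\cdot S}=0$ whenever no $S$-open route joins $A$ and $C$. See \citet{Pearl2009}, and \citet{Pena2020} for the formulation with routes.

The following example shows that a general rule with non-negative corrections cannot be a sum over paths alone. Take the edges $X\ra A$, $A\ra Y$, $A\ra S$ and $A\bi S$, with parameters $\alpha$, $\beta$, $\gamma$ and $\omega$. A direct calculation gives
\begin{equation}\label{eq:bow}
\sigma_{XY\cdot S}=\alpha\beta\,\frac{\sigma^2_X\,\Omega_{SS}}{\sigma^2_S}+\alpha\omega\gamma\beta\,\frac{\sigma^2_X}{\sigma^2_S}.
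\end{equation}
The only path from $X$ to $Y$ is $X\ra A\ra Y$, and yet $\sigma_{XY\cdot S}$ may have the opposite sign to $\alpha\beta$. The second term belongs to the route $X\ra A\bi S\la A\ra Y$, which visits $A$ in two different roles.

\subsection{Main Contribution}

A \emph{thread} is a route from $X$ to $Y$ in which
\begin{itemize}
\item every node has at most one visit with an arrowhead and at most one visit with a tail, and
\item no node in $Z$ has a visit with a tail.
\end{itemize}
Thus, a thread can repeat a node only by visiting it once as a collider and once as a root. Given a thread $\rho$, let $w(\rho)$ be the product of its edge parameters and $c(\rho)$ its number of colliders. Let $T=\{T_1,T_2,\ldots\}$ be the nodes that have a visit with a tail, and $H=\{H_1,H_2,\ldots\}$ those that have a visit with an arrowhead, both in any order. Let $W=Z\cup T$.

We say that $\rho$ is \emph{active} if there are pairwise node-disjoint directed paths, one from each node in $H$, that end in $W$. Paths of length zero are allowed, so the condition only concerns the colliders. It replaces the usual requirement that each collider be in $Z$ or have a descendant there.

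Finally, we associate with each $H_j$ the following linear combination of the variables in $W$:
\[
\hat H_j=(\tau_{W,H_j})^\top\,\Sigma_W^{-1}\,W .
\]
This is the score for an intercept in the equation of $H_j$ when only $W$ is observed.

\begin{theorem}\label{the:rule}
In every path diagram, cyclic or not,
\[
\sigma_{XY\cdot Z}=\sum_{\rho\text{ active}} t(\rho),\qquad t(\rho)=(-1)^{c(\rho)}\,w(\rho)\,\kappa(\rho),
\]
where
\[
\kappa(\rho)=\prod_{i=1}^{|T|}\sigma^2_{T_i\cdot Z T_{1:i-1}}\;\prod_{j=1}^{|H|}\sigma^2_{\hat H_j\cdot \hat H_{1:j-1}}\;\geq 0.
\]
Moreover, $\kappa(\rho)=0$ for every thread that is not active.
\end{theorem}

So each term factorizes over the nodes and edges of its thread, and its sign can be read from the diagram.

In Wright's rule, the variance of the root does not depend on any edge with a tail at a node of the path or an arrowhead at one of its non-root nodes. Accordingly, we call a polynomial in the parameters \emph{external} to a thread if it involves no edge with a tail in $T$ or an arrowhead in $H$. This property singles out our rule.

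\begin{theorem}\label{the:sharp}
Let $D=\det(L)^2\det\Sigma_Z$.
\begin{itemize}
\item[(a)] There is exactly one family of polynomials $f_\rho$, each external to its thread $\rho$, such that $D\,\sigma_{XY\cdot Z}=\sum_\rho w(\rho)f_\rho$ for all parameter values. It is $f_\rho=(-1)^{c(\rho)}D\,\kappa(\rho)$.
\item[(b)] Let $\rho$ be active, let $\eta>0$, and prescribe a non-zero sign for every edge. Then some parameter values with these signs satisfy $\sum_{\rho'\neq\rho}|t(\rho')|<\eta\,|t(\rho)|$.
\end{itemize}
\end{theorem}

We now relate the terms to those of Wright's rule. We call $G$ \emph{conditioned on $Z$} if the nodes in $Z$ have no children. This can always be arranged, because deleting the edges out of $Z$ changes neither the active threads nor their terms (see Equation \ref{eq:term}). The deletion is the conditioning operation of \citet{Pena2020} with his auxiliary nodes held constant.

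Let $G$ be acyclic and conditioned on $Z$. Let $\Pi$ be the set of paths from $X$ to $Y$ without colliders. These are exactly the threads without colliders, and they are all active. Given $\pi\in\Pi$, let $R$ be its root and $N=\{X_1,\ldots,X_k\}$ its other nodes. If there is no root, let $R=\emptyset$ and read its (partial) variances as one. The term of $\pi$ in Wright's rule is $\sigma_\pi=w(\pi)\sigma^2_R$.

For $A,C\in N$, possibly equal, write $A\feeds C$ if some $(Z\cup R)$-open route leaves $A$ by a tail, ends with an arrowhead at $C$, and has no intermediate node in $N$. We call $\pi$ \emph{orderly} if the relation $\feeds$ has no cycle, where $A\feeds A$ counts as a cycle. This condition is modelled on Pe\~na's exclusion of returning routes, and it is akin to the sequential back-door criterion of \citet{PearlRobins1995}.

\begin{theorem}\label{the:path}
Let $G$ be acyclic and conditioned on $Z$, and let $\pi\in\Pi$.
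\begin{itemize}
\item[(a)] Let $\tilde\sigma$ refer to the diagram obtained by deleting the edges out of the nodes in $\pi$. Then,
\[
t(\pi)=\sigma_\pi\,\frac{\sigma^2_{R\cdot Z}}{\sigma^2_R}\,\delta(\pi),\qquad
\delta(\pi)=\prod_{i=1}^k\frac{\sigma^2_{X_i\cdot ZRX_{1:i-1}}}{\tilde\sigma^2_{X_i\cdot ZRX_{1:i-1}}}.
\]
\item[(b)] Suppose that $\pi$ is orderly, and number $N$ so that $X_i\feeds X_j$ implies $i<j$. Let $Z^i$ be the nodes in $Z$ that descend from none of $X_i,\ldots,X_k$. Then,
\[
\delta(\pi)=\prod_{i=1}^k\frac{\sigma^2_{X_i\cdot ZRX_{1:i-1}}}{\sigma^2_{X_i\cdot Z^iRX_{1:i-1}}}\leq 1.
\]
\item[(c)] If $\pi$ is not orderly, then $\delta(\pi)$ is unbounded as the parameters vary.
\end{itemize}
\end{theorem}

Part (a) holds for every $\pi\in\Pi$, whatever the other threads are. In part (b) all the partial variances belong to $G$ itself, as in Pe\~na's formulas. Part (c) shows that the hypothesis of (b) cannot be weakened.

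\subsection{Examples}

Pe\~na's question about a path-wise correction concerns the diagram with edges $A\ra X$, $A\bi X$, $A\ra Y$ and $A\ra S$, where $Z=\{S\}$. Let the first three have parameters $\alpha$, $\omega$ and $\beta$. The threads are $X\la A\ra Y$ and $X\bi A\ra Y$, and both are orderly. The first has root $A$ and $Z^1=Z^2=\{S\}$. The second has no root, and the order $A,X,Y$ gives $Z^1=\emptyset$ and $Z^2=Z^3=\{S\}$. Hence,
\[
\sigma_{XY\cdot S}=\alpha\beta\sigma^2_A\,\frac{\sigma^2_{A\cdot S}}{\sigma^2_A}+\omega\beta\,\frac{\sigma^2_{A\cdot S}}{\sigma^2_A}.
\]
Pe\~na anticipated that the second path would need no correction. That is what happens if $A\ra S$ is reversed, in which case $\sigma_{XY\cdot S}=\alpha\beta\sigma^2_{A\cdot S}+\omega\beta$.

His question about a role-wise correction concerns the diagram of Equation \ref{eq:bow}. Its threads are the two routes displayed below that equation. Both have $W=V$, so the first product in $\kappa$ equals $\det\Omega/\sigma^2_S$ and the second equals $\det(\Omega^{-1})_H$. Therefore, $\kappa=\det\Omega_{V\setminus H}/\sigma^2_S$. As $V\setminus H$ is $\{X,S\}$ for the first thread and $\{X\}$ for the second, Theorem \ref{the:rule} returns exactly the two terms of Equation \ref{eq:bow}.

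Lastly, take the paths $\pi_A\colon X\ra A\ra Y$ and $\pi_B\colon X\ra B\ra Y$, together with $A\ra S$. Theorems \ref{the:rule} and \ref{the:path} give
\begin{equation}\label{eq:parallel}
\sigma_{XY\cdot S}=\frac{\sigma^2_{X\cdot S}}{\sigma^2_X}\Big(\sigma_{\pi_A}\frac{\sigma^2_{A\cdot SX}}{\sigma^2_{A\cdot X}}+\sigma_{\pi_B}\Big).
\end{equation}
No common correction exists here, since $\sigma_{XY}$ can vanish while $\sigma_{XY\cdot S}$ does not. Adding the edge $B\ra A$ creates the active thread $\rho\colon X\ra A\la B\ra Y$. Its term is $-w(\rho)\gamma^2\Omega_{XX}\Omega_{BB}/\sigma^2_S$, where $\gamma$ is the parameter of $A\ra S$.

\section{Simpson's Paradox}\label{sec:simpson}

Conditioning may reverse the sign of a covariance for two reasons. It may shift the balance between paths of opposite signs, as in Equation \ref{eq:parallel}. It may also produce a sign that no term of Wright's rule has. The next theorem says that the second phenomenon is the only obstacle to a path-wise version of Pe\~na's factorization.

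\begin{theorem}\label{the:simpson}
Let $G$ be acyclic and conditioned on $Z$. The following statements are equivalent.
\begin{itemize}
\item[(i)] No active thread has a collider.
\item[(ii)] Every $\pi\in\Pi$ is orderly and, for all parameter values,
\[
\sigma_{XY\cdot Z}=\sum_{\pi\in\Pi}\sigma_\pi\,\frac{\sigma^2_{R\cdot Z}}{\sigma^2_R}\prod_{i=1}^k\frac{\sigma^2_{X_i\cdot ZRX_{1:i-1}}}{\sigma^2_{X_i\cdot Z^iRX_{1:i-1}}},
\]
where $R$, $k$, $X_i$ and $Z^i$ depend on $\pi$ as in Theorem \ref{the:path}(b).
\item[(iii)] For all parameter values, there are numbers $d_\pi\in[0,1]$ such that $\sigma_{XY\cdot Z}=\sum_{\pi\in\Pi}d_\pi\sigma_\pi$.
\item[(iv)] $\sigma_{XY\cdot Z}\geq0$ whenever $\sigma_\pi\geq0$ for all $\pi\in\Pi$.
\end{itemize}
They can be decided in time $O(n(n+m))$ if $G$ has $n$ nodes and $m$ edges.
\end{theorem}

For $Z=\emptyset$, the formula in (ii) is Wright's rule. The conclusions of Theorems 1 and 2 in \citet{Pena2020} imply (iv), so (ii) covers every case that those theorems cover. Equation \ref{eq:parallel} shows that it covers more. For a larger family, take any series-parallel network directed from $X$ to $Y$, and let $Z$ consist of additional nodes with one parent each. Induction on the series and parallel compositions shows that every thread is a directed path, so (ii) applies.

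\section{Discussion}\label{sec:discussion}

Partial covariances can be traced in any path diagram, provided that a node may be visited once as a collider and once as a root. In acyclic diagrams, the simpler rule that only deflates Wright's terms is valid exactly when no active thread has a collider.

The number of terms may be exponential, as it may be in Wright's rule. The purpose of the rule is therefore to attribute an association to parts of the diagram, rather than to compute it quickly. Normality is not essential, since partial covariances defined by linear regression depend only on $\Sigma$. Acyclicity is used in Theorems \ref{the:path} and \ref{the:simpson}, and we have not characterized deflation in cyclic diagrams.

\section*{Appendix: Proofs}

Given a set of nodes $S$, we define an undirected graph $\Gamma_S$. It has a \emph{head} $A^-$ for every $A\in V$ and a \emph{tail} $A^+$ for every $A\notin S$. Its edges are
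\begin{itemize}
\item an \emph{inner} edge $A^-A^+$ for every $A\notin S$,
\item an edge $A^+C^-$ for every $A\ra C$ with $A\notin S$, and
\item an edge $A^-C^-$ for every $A\bi C$.
\end{itemize}
No two tails are adjacent. With $U=V\setminus S$, we index the symmetric matrix
\[
M_S=\begin{pmatrix}-\Omega & L_{V,U}\\ L_{V,U}^\top & 0\end{pmatrix}
\]
by the heads followed by the tails. Off the diagonal, it equals one on the inner edges, minus the edge parameter on the other edges of $\Gamma_S$, and zero elsewhere. For a matrix $M$, we let $M^{-p}$ be the result of deleting the rows and columns of the vertices in $p$.

Contracting the inner edges of a path $p$ from $X^+$ to $Y^+$ in $\Gamma_Z$ gives a route in $G$. An inner edge of $p$ becomes a visit with one mark of each kind. Any other head in $p$ becomes a collider, and any other tail becomes a root. This is a bijection between such paths and threads. The heads in $p$ are those of $H$, and the tails in $p$ are those of $T$.

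\begin{lemma}\label{lem:matching}
A thread with path $p$ is active if and only if the tails outside $p$ can be matched to distinct adjacent heads outside $p$.
\end{lemma}

\begin{proof}
Such a matching is an injection $g\colon V\setminus W\ra V\setminus H$ for which $g(A)$ is $A$ or a child of $A$. Given $g$, iterate it from each node in $H$ until $W$ is reached. Since $g$ is injective and takes no value in $H$, the resulting sequences have no repetitions and are disjoint. They are the required directed paths.

Conversely, given the directed paths, stop each at its first node in $W$. For $A\notin W$, let $g(A)$ be the successor of $A$ if $A$ lies in one of the paths, and let $g(A)=A$ otherwise. This map is injective. It avoids $H$ because each node in $H$ starts its own path.
\end{proof}

Write $u\sim v$ if $u$ and $v$ are adjacent in $\Gamma_S$ or are the same head. Let $\mu$ be the involution that swaps $A^-$ and $A^+$ for $A\notin S$ and fixes $A^-$ for $A\in S$. Then $u\sim\mu(u)$ for all $u$. Write $u\Rightarrow v$ if $u\neq v$ and $u\sim\mu(v)$. The \emph{trace} of an $S$-open route lists, for each visit to a node $A$, the pair $A^-,A^+$ if the visit is a root, and otherwise the copy of $A$ given by the mark through which the route leaves.

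\begin{lemma}\label{lem:trace}
Consecutive entries $u,v$ of a trace satisfy $u\Rightarrow v$. Consequently, if there is a $Z$-open route from $X$ to $Y$, then there is an active thread.
\end{lemma}

\begin{proof}
Suppose that an edge of the route leaves through the copy $u$ and arrives at the copy $u'$ of the next node. Then $u\sim u'$. Whether the next visit is a collider, a root or neither, its first entry in the trace is $\mu(u')$. Also, $A^-\Rightarrow A^+$ at a root because $A^-\sim A^-$. This proves the first claim.

Now let $S=Z$. The trace of a route from $X$ to $Y$ starts at $X^-$ and ends at $Y^+$. By erasing loops, we get distinct vertices $X^-=u_0\Rightarrow\cdots\Rightarrow u_r=Y^+$. Let $\phi(u_s)=\mu(u_{s+1})$ for $s<r$, and let $\phi=\mu$ outside this sequence. Then $\phi$ is a bijection from the vertices other than $Y^+$ to the vertices other than $X^+$, and $u\sim\phi(u)$. Iterating $\phi$ from $X^+$ gives a path to $Y^+$. The remaining vertices are permuted by $\phi$, which sends their tails to distinct adjacent heads. Lemma \ref{lem:matching} applies.
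\end{proof}

\begin{lemma}\label{lem:matrix}
We have $\det M_S=(-1)^{|V|}\det(L)^2\det\Sigma_S$. The tail block of $M_S^{-1}$ is $\Sigma_{U\cdot S}$, and its head block is $-J^S$, where $J^S=\tau_{S,V}^\top\Sigma_S^{-1}\tau_{S,V}$.
\end{lemma}

\begin{proof}
The Schur complement of $-\Omega$ in $M_S$ is $L_{V,U}^\top\Omega^{-1}L_{V,U}=(\Sigma^{-1})_U$. Its inverse is $\Sigma_{U\cdot S}$ and its determinant is $\det\Sigma_S/\det\Sigma$. Since $\det\Sigma=\det\Omega/\det(L)^2$, the first two claims follow.

Next, $\tau_{S,V}L_{V,U}=0$. Hence $L_{V,U}^\top J^S=0$ and, by counting dimensions, the columns of $L_{V,U}$ span the kernel of $\tau_{S,V}$. Since $\tau_{S,V}(I-\Omega J^S)=0$, there is a matrix $Q$ with $\Omega J^S+L_{V,U}Q=I$. Thus,
\[
M_S\begin{pmatrix}-J^S\\Q\end{pmatrix}=\begin{pmatrix}I\\0\end{pmatrix}.\qedhere
\]
\end{proof}

The last lemma is the classical expansion mentioned in the introduction.

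\begin{lemma}\label{lem:inverse}
Let $M$ be an invertible symmetric matrix and let $x\neq y$. Then,
\[
(M^{-1})_{xy}=\sum_p\frac{\nu_p(M)}{\det M},\qquad \nu_p(M)=\det M^{-p}\prod_{e\in p}(-M_e),
\]
where $p$ ranges over the paths from $x$ to $y$, and $e$ over the edges of $p$.
\end{lemma}

\begin{proof}
The cofactor of the entry $(y,x)$ is a sum over the permutations that send $y$ to $x$. The cycle of such a permutation through $x$ consists of a path $p$ from $x$ to $y$ and the closing step. Its sign is $-1$ to the number of edges of $p$. Summing over the permutations of the remaining indices gives $\det M^{-p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:rule}]
By Lemma \ref{lem:matrix}, $\sigma_{XY\cdot Z}$ is the entry $(X^+,Y^+)$ of $M_Z^{-1}$. Lemma \ref{lem:inverse} expands it over the threads. Let $\rho$ be a thread with path $p$. Deleting the tails of $p$ from $M_Z$ gives $M_W$. Jacobi's identity for complementary minors and Lemma \ref{lem:matrix} then give
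\[
\det M_Z^{-p}=(-1)^{|H|}\det M_W\,\det (J^W)_H .
\]
Now, $\det M_W/\det M_Z=\det\Sigma_{T\cdot Z}$, and $(J^W)_H$ is the covariance matrix of the variables $\hat H_j$. The determinant of a covariance matrix is the product of the successive partial variances. Therefore,
\begin{equation}\label{eq:kappa}
\kappa(\rho)=\det\Sigma_{T\cdot Z}\,\det(J^W)_H=(-1)^{|H|}\frac{\det M_Z^{-p}}{\det M_Z}.
\end{equation}
The path $p$ has $|H|-c(\rho)$ inner edges, so the product over its edges in $\nu_p(M_Z)$ equals $(-1)^{|H|-c(\rho)}w(\rho)$. It follows that
\begin{equation}\label{eq:term}
t(\rho)=\nu_p(M_Z)/\det M_Z .
\end{equation}
Note that neither this expression nor the criterion in Lemma \ref{lem:matching} involves the edges out of $Z$.

If $\rho$ is not active, then $L_{V\setminus H,V\setminus W}$ does not have full column rank, because a non-zero minor using all its columns would provide the matching in Lemma \ref{lem:matching}. So $M_Z^{-p}$ is singular and $\kappa(\rho)=0$.
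\end{proof}

\begin{proof}[Proof of Theorem \ref{the:sharp}]
(a) By Equation \ref{eq:kappa} and Lemma \ref{lem:matrix}, $D\kappa(\rho)=\pm\det M_Z^{-p}$, which is a polynomial external to $\rho$. This proves existence.

For uniqueness, suppose that $\sum_\rho w(\rho)g_\rho=0$ with each $g_\rho$ external to $\rho$. This is a polynomial identity, since the parameter set is open. Fix $\rho$ with path $p$, and set to zero the parameters of the edges that touch $p$ but are not in $p$. This leaves $w(\rho)g_\rho$ unchanged. Let $\rho'$ be another thread, with path $p'$. Where the two paths first diverge, $p$ takes an edge $e$ that is not in $p'$, and $p'$ takes an edge $e'$ that is not in $p$. If $e'$ is not inner, then $w(\rho')$ has been set to zero. If $e'$ is inner, then $e$ is not, and $w(\rho')g_{\rho'}$ does not involve the parameter of $e$. In either case, the term of $\rho'$ has no monomial divisible by $w(\rho)$. Hence $g_\rho=0$.

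(b) Let $p$ be the path of $\rho$, and take a matching as in Lemma \ref{lem:matching}. We temporarily treat the entries on the inner edges as free parameters, with prescribed sign $+$. Let the error variances be one. Give the edges of $p$ and of the matching parameters $\pm1/3$ with the prescribed signs, and give all the other edges parameter zero. Then $\Omega$ is strictly diagonally dominant and thus positive definite. The resulting matrix $M$ has $\nu_{p'}(M)=0$ for all $p'\neq p$. The head-tail block of $M^{-p}$ has full column rank due to the matching. So $M^{-p}$ is invertible, by taking the Schur complement of its head block, and $\nu_p(M)\neq0$.

Consequently, $\sum_{p'\neq p}|\nu_{p'}(M)|<\eta|\nu_p(M)|$ still holds after replacing the zero parameters with small ones of the prescribed signs. Multiplying the row and column of a tail by $d>0$ multiplies every $\nu_{p'}(M)$ by the same factor, namely $d$ for $X^+$ and $Y^+$ and $d^2$ for any other tail. We can thus rescale all the inner entries to one, keeping the inequality and the signs. Give the edges out of $Z$ any values of the right signs. A further small perturbation makes $L$ invertible, because $\det L$ is a non-zero polynomial. Equation \ref{eq:term} completes the proof.
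\end{proof}

\begin{proof}[Proof of Theorem \ref{the:path}]
Let $S=Z\cup R$. For the thread $\pi$, we have $H=N$, $T=R\cup N$ and $W=S\cup N$. Let $\tilde G$ be the diagram in (a). No node in $W$ has children in $\tilde G$.

(a) The matrix $M_W$ is the same for $G$ and $\tilde G$, and thus so is $J^W$. In $\tilde G$, the columns of $\tilde\tau_{W,N}$ are columns of the identity matrix. Hence $(J^W)_N=(\tilde\Sigma_W^{-1})_N=\tilde\Sigma_{N\cdot S}^{-1}$, and Equation \ref{eq:kappa} gives
\[
\kappa(\pi)=\sigma^2_{R\cdot Z}\,\frac{\det\Sigma_{N\cdot S}}{\det\tilde\Sigma_{N\cdot S}}=\sigma^2_{R\cdot Z}\,\delta(\pi).
\]

(b) A directed path that starts in $N$ has no intermediate node in $S$, because $Z$ has no children and $R$ does not descend from $N$. So, if $X_j$ is a proper descendant of $X_i$, then they are joined by a chain of $\feeds$ relations and $i<j$. Fix $i$ and let $F=Z^i\cup R\cup X_{1:i-1}$. It suffices to prove that
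\begin{equation}\label{eq:two}
\tilde\sigma^2_{X_i\cdot ZRX_{1:i-1}}=\tilde\sigma^2_{X_i\cdot F}=\sigma^2_{X_i\cdot F}.
\end{equation}

Suppose that $\tilde G$ has an $F$-open route from $X_i$ to some $A\in Z\setminus Z^i$. Its intermediate visits to $W$ are colliders, and thus they are in $F$. So its last visit to $N$ is to some $X_l$ with $l\leq i$. The subroute from there to $A$ is $S$-open, and it has arrowheads at both ends. Since $A\notin Z^i$, there is also a directed path in $G$ from some $X_j$ with $j\geq i$ to $A$. By moving to its last node in $N$, we may assume that it contains no other node in $N$. Joining the two routes at the collider $A$ shows that $X_j\feeds X_l$, which contradicts $l\leq j$. Therefore, $\tilde\sigma_{X_iA\cdot F}=0$ for all $A\in Z\setminus Z^i$. This gives the first equality in Equation \ref{eq:two}.

For the second, generate the variables of $G$ and $\tilde G$ from the same errors. By induction along a topological order, $A-\tilde A$ is a linear combination of the proper ancestors of $A$ that lie in $\pi$. For $A\in F\cup X_i$, these ancestors are in $R\cup X_{1:i-1}\subseteq F$. So the linear span of $\tilde F$ is contained in that of $F$, and they coincide because both have dimension $|F|$. Moreover, $X_i-\tilde X_i$ lies in this span. Thus, $X_i$ and $\tilde X_i$ have the same regression residual.

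(c) Let $N^-$ and $N^+$ be the heads and the tails of $N$, and let a prime denote the deletion of their rows and columns. By (a), Equation \ref{eq:kappa} and Lemma \ref{lem:matrix},
\[
\delta(\pi)=|\det M_S'/\det M_S| .
\]
We construct a limiting matrix $M$ that is singular while $M'$ is not.

A cycle of $\feeds$ gives a closed $S$-open route that meets $N$, and that always enters $N$ by an arrowhead and leaves it by a tail. Its trace, read cyclically, contains some $A^+\in N^+$ and no vertex of $N^-$. By Lemma \ref{lem:trace}, we can extract from it a cycle $u_1\Rightarrow\cdots\Rightarrow u_r\Rightarrow u_1$ of distinct vertices through $A^+$. Let $\phi(u_s)=\mu(u_{s+1})$ with indices modulo $r$, and let $\phi=\mu$ elsewhere. Then $\phi$ is a permutation with $u\sim\phi(u)$. Moreover, $\phi(C^-)=C^+$ for all $C\in N$, and $\phi(A^+)\neq A^-$. So the cycle $\gamma$ of $\phi$ through $A^-$ and $A^+$ has length at least three, and it is a cycle of $\Gamma_S$.

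Define
\[
M=\begin{pmatrix}-\Omega_0&L_0\\L_0^\top&0\end{pmatrix}
\]
as follows. For each tail $u$, column $u$ of $L_0$ has a $1$ in row $\phi^{-1}(u)$. If $u$ is in $\gamma$, it also has a $-1$ in row $\phi(u)$. Its other entries are zero. The matrix $\Omega_0$ is given by the quadratic form
\[
y^\top\Omega_0\,y=\sum_{h\notin\gamma}y_h^2+\sum_{hh'}(y_h-y_{h'})^2,
\]
where the second sum is over the edges of $\gamma$ that join two heads. The indicator vector of the heads in $\gamma$ is in the kernel of $M$. So $M$ is singular.

Let $(y,x)$ be in the kernel of $M'$, and extend it with zeros on $N^-\cup N^+$. Then $(L_0^\top y)_u=0$ for the tails $u\notin N^+$, and $(\Omega_0y)_h=(L_0x)_h$ for the heads $h\notin N^-$. Hence $y^\top\Omega_0y=y^\top L_0x=0$. So $y$ vanishes outside $\gamma$. Along $\gamma$, it does not change across an edge between heads, nor across a tail outside $N^+$. Moving forward from any head in $\gamma$, we reach $N^-$ before $N^+$. Therefore, $y=0$.

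Next, let $u\notin N^+$ be a tail and let $h=\phi^{-1}(u)$, so that $h\notin N^-$. The equation $(L_0x)_h=0$ says that $x_u=x_{\phi^{-1}(h)}$ if $\phi^{-1}(h)$ is a tail in $\gamma$, and that $x_u=0$ otherwise. Moving backward along $\gamma$, we meet the second case or a vertex of $N^+$. Therefore, $x=0$ and $M'$ is invertible.

Finally, add $\eta I$ to $\Omega_0$, with $\eta>0$, and replace each zero entry on an inner edge with $\eta$. The inner entries of $N$ already equal one. Rescaling the other tails makes all the inner entries one without changing $\det M'/\det M$. The result is the matrix $M_S$ for some valid parameter values. As $\eta\ra0$, the corresponding $\delta(\pi)$ tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:simpson}]
The ratios in (ii) lie in $(0,1]$, so (ii) implies (iii). Clearly, (iii) implies (iv).

\emph{(i) implies (ii).} By Theorems \ref{the:rule} and \ref{the:path}, it suffices to show that every $\pi\in\Pi$ is orderly. Suppose that $\pi$ is not. Let $p$ be its path in $\Gamma_Z$, and let $S=Z\cup R$. As $G$ is acyclic, a cycle of $\feeds$ contains a relation $A\feeds C$ where $C$ is not a proper descendant of $A$. In particular, its witnessing route is not a single edge.

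Form a diagram $G'$ from the subdiagram induced by $V\setminus N$ by adding two nodes. The node $A'$ receives the edges from $A$ to its children in $V\setminus N$. The node $C'$ receives the edges between $C$ and its parents and spouses in $V\setminus N$. Then $G'$ has an $S$-open route from $A'$ to $C'$. By Lemma \ref{lem:trace}, it has an active thread from $A'$ to $C'$ relative to $S$. This thread has a collider, since otherwise it would be a directed path and $C$ would be a proper descendant of $A$.

In the split graph of $G'$ relative to $S$, the head of $A'$ and the tail of $C'$ have only their inner edges. The vertices other than the copies of $A'$ and $C'$ are exactly the vertices of $\Gamma_Z$ outside $p$. So Lemma \ref{lem:matching} gives a path $q$ from $A^+$ to $C^-$ in $\Gamma_Z$ that meets $p$ only at its ends, together with a matching of the tails outside $p\cup q$ to heads outside $p\cup q$.

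Replace the part of $p$ between $A^+$ and $C^-$ with $q$. Match each discarded tail to its neighbour in $p$ in the direction of $A^+$. These neighbours are distinct heads, and they have been discarded too. By Lemma \ref{lem:matching}, the new path is that of an active thread. It contains the collider in $q$, which contradicts (i).

\emph{(iv) implies (i).} Suppose that $\rho$ is an active thread with a collider. Take the directed paths that make it active, each stopped at its first node in $W$. Let $G'$ be the subdiagram with only their edges and the edges of $\rho$. Then $\rho$ is active in $G'$. Let $C$ be the last collider of $\rho$ in a topological order of $G$, and let $P$ be the directed path that starts at $C$.

We claim that $P$ avoids $T$. Otherwise, its last node is in $T$. This node is either $C$ or outside $H$, so it is visited as a root. Following $\rho$ from this visit towards a collider, we move along a directed path until the first collider is reached. That collider is a proper descendant of $C$, which contradicts the choice of $C$.

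Every directed edge of $\rho$ has its tail in $T$, and the other directed paths are disjoint from $P$. So all the descendants of $C$ in $G'$ lie in $P$, and they do not include $X,Y\in T$. Thus, $C$ is in no path without colliders from $X$ to $Y$ in $G'$. Prescribe the sign $+$ for all the edges of $G'$, except possibly for one edge of $\rho$ at $C$, whose sign is chosen so that $(-1)^{c(\rho)}w(\rho)<0$. Theorem \ref{the:sharp}(b), applied to $G'$ with $\eta=1$, gives parameter values with $\sigma_{XY\cdot Z}<0$. Give the other edges of $G$ parameter zero. Then $\sigma_\pi\geq0$ for all $\pi\in\Pi$, which contradicts (iv).

\emph{The test.} Fix a node $C$. Consider the maps $\phi$ from the vertices of $\Gamma_Z$ other than $C^-$ to the vertices other than $X^+$ and $Y^+$ such that
\begin{itemize}
\item $u\sim\phi(u)$ for all $u$, and $\phi(C^+)\neq C^-$ if $C\notin Z$, and
\item $\phi$ takes the value $C^-$ twice and every other value once.
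\end{itemize}
Iterating such a map from $X^+$ and from $Y^+$ gives two paths that meet only at their common end $C^-$. Together, they form the path of a thread with $C$ as a collider. The remaining vertices are permuted by $\phi$, so the thread is active by Lemma \ref{lem:matching}. Conversely, an active thread with $C$ as a collider gives such a map: orient both parts of its path towards $C^-$, swap the pairs in the matching of Lemma \ref{lem:matching}, and fix the remaining heads.

Finding $\phi$ is a perfect matching problem in a bipartite graph with $O(n+m)$ edges, in which the value $C^-$ is duplicated. The involution $\mu$ provides a matching that leaves at most the arguments $X^-$, $Y^-$ and $C^+$ unmatched. So at most three searches for an augmenting path settle the problem, in time $O(n+m)$. Repeating this for every node $C$ decides (i).
\end{proof}

\end{document}
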